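\documentclass[10pt,twoside]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}

\newtheorem{Prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{Theo}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{rem}{Remark}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Sac}{\mathcal{S}_{ac}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\fin}{\begin{flushright}$\blacksquare$\end{flushright}}

\begin{document}
\title{\bf Every stationary time series is a weak limit of ARMA-GARCH processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\textbf{Abstract} :
Consistent model selection presupposes that one of the candidate models is true. We ask what this assumption excludes when the candidates are the ARMA-GARCH models, with unbounded orders and an unspecified innovation law. We prove that every strictly stationary real process is a limit, in the sense of finite-dimensional distributions, of AR($p$)-GARCH($3,3$) processes with nonnegative ARCH($\infty$) weights, and also of AR-ARCH processes. The innovations can be taken to be centered mixtures of two Gaussian laws. The convergence holds in total variation for every marginal of the target that has a density. For AR-ARCH-in-mean models, Gaussian innovations suffice, and moments converge too, up to any given order $r\ge2$ at which the target has them. Hence no test of the ARMA-GARCH hypothesis, even a sequential one, has power above its level against a stationary alternative with densities. The approximation of arbitrary processes fails for ARMA alone and for GARCH alone. Without an in-mean term, it also fails for symmetric unimodal innovations and under a fixed bound on the kurtosis of the errors.

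\section{Introduction}
Let $(\xi_t)_{t\in\Z}$ be independent and identically distributed (iid) variables with mean zero and variance one, and let $f$ and $M>0$ be measurable functions on $\R^\N$. Many of the usual time series models fall within the following class of affine causal processes.

\medskip

\noindent\textbf{Class} $\mathcal{AC}(M,f)$: its members are the stationary processes $X=(X_t)_{t\in\Z}$ such that
\begin{equation}\label{AC}
X_t=f(X_{t-1},X_{t-2},\ldots)+M(X_{t-1},X_{t-2},\ldots)\,\xi_t ,
\end{equation}
where $\xi_t$ is independent of $(X_s)_{s<t}$.

\medskip

Quasi likelihood inference in this class is due to Bardet and Wintenberger \cite{BW}. For a finite collection $\mathcal M$ of parametric models, Bardet {\it et al.} \cite{BKK} proved the weak consistency of penalized quasi likelihood selection. Kengne \cite{K} obtained strong consistency, under regularity and moment conditions, for penalties that grow faster than $\log\log n$ and more slowly than $n$. These results leave the law of $\xi_0$ unspecified, and they assume that $\mathcal M$ contains the true model. The latter assumption is kept in more recent works such as \cite{BKK2} and \cite{Men}.

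\medskip

The leading example in \cite{K} is the collection of ARMA($p,q$)-GARCH($p',q'$) models with orders below bounds set by the user. These bounds can be raised when the fit is poor, so the working hypothesis is
\begin{center}
$\mathbf H$ : the process is ARMA-GARCH, for some orders and some innovation law.
\end{center}
We wish to know which processes $\mathbf H$ excludes, and whether a selection procedure can discover that $\mathbf H$ is false. The hypothesis looks very restrictive. It makes the conditional mean linear in the past, and the conditional variance an increasing affine function of the past squared errors.

\medskip

The closest earlier work is that of Bickel and B\"uhlmann \cite{BB1,BB2} on linear processes. They found that the closure of the moving averages is unexpectedly large. It contains Poisson sums of independent copies of a stationary process, so a linear process can imitate a given one with probability about $1/e$. That closure is nevertheless a proper subset of the stationary processes. To approximate general stationary processes, Wiener \cite{W} and Nisio \cite{N} used polynomial functionals of a noise, with freely chosen kernels of all orders. For the links between topology and testability, see Dembo and Peres \cite{DP}, Romano \cite{R}, Nobel \cite{No} and Boeken {\it et al.} \cite{Bo}. We know of no earlier determination of the closure of the ARMA-GARCH family.

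\medskip

We show that this closure is the set of all stationary processes.
\begin{itemize}
\item[(i)] Every strictly stationary real process is a weak limit of AR($p$)-GARCH($3,3$) processes with nonnegative ARCH($\infty$) weights, and of AR-ARCH processes. The order $p$ and the innovation law, a mixture of two Gaussians, vary along the sequence. The ARCH effect can be arbitrarily small. Marginals with a density are approximated in total variation.
\item[(ii)] The same holds for AR-ARCH-in-mean processes with standard Gaussian innovations. If the target has a moment of order $r\ge2$, all joint moments up to that order can be approximated as well.
\item[(iii)] Against stationary alternatives with densities, every level $\alpha$ test of $\mathbf H$ has power at most $\alpha$. Moreover, no procedure chooses consistently between $\mathbf H$ and the ergodic processes that lie outside all the classes (\ref{AC}).
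\item[(iv)] The conclusion of (i) fails for ARMA alone, for GARCH alone, for symmetric unimodal innovations, and under a fixed bound on the kurtosis of the errors.
\end{itemize}

The proofs use only the nonlinearity of the square root that turns a conditional variance into a volatility. If the variance carries a small oscillation, its square root contains all the powers of this oscillation, and one linear filter can give each power an arbitrary coefficient. Separating such terms through incommensurate frequencies is an old device, found in Girsanov's Gaussian systems with simple spectrum \cite{G} and in the multitone measurement of Volterra kernels \cite{BTC}. Centering a variable by means of a rare large value goes back to Bahadur and Savage \cite{BS}.

\medskip

Section 2 defines the models and the modes of approximation. The results are stated in Section 3 and discussed in Section 4. All proofs are in Section 5.

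\section{Assumptions and the modes of approximation}
\subsection{Assumptions on the class of models}
We write $L$ for the backshift operator and $\|V\|_s=(\E|V|^s)^{1/s}$. For a power series $A(z)=\sum_{j\ge0}a_jz^j$, the norms $\|A\|_{\ell^1}$ and $\|A\|_{\ell^2}$ are those of the sequence $(a_j)$. A polynomial is \emph{stable} if it has no zero in the closed unit disc. Consider the equations
\begin{equation}\label{model}
\phi(L)X_t=\mu+\lambda\sigma_t+\psi(L)\varepsilon_t,\qquad \varepsilon_t=\sigma_t\xi_t,\qquad \sigma_t^2=b_0+\sum_{j\ge1}b_j\varepsilon_{t-j}^2 ,
\end{equation}
under the following standing assumptions.

\medskip
\noindent\textbf{Assumption L}: $\phi$ and $\psi$ are stable real polynomials, with $\phi(0)=\psi(0)=1$.

\medskip
\noindent\textbf{Assumption V}: $b_0>0$, $b_j\ge0$, $\sum_{j\ge1}b_j<1$, and $\sum_{j\ge1}b_jz^j=C(z)/D(z)$ for real polynomials $C$ and $D$, with $D$ stable and $D(0)=1$.

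\medskip
\noindent We always take the stationary ergodic solution given by
\begin{equation}\label{volterra}
\sigma_t^2=b_0\Big(1+\sum_{k\ge1}\ \sum_{j_1,\ldots,j_k\ge1}b_{j_1}\cdots b_{j_k}\,\xi_{t-j_1}^2\cdots\xi^2_{t-j_1-\cdots-j_k}\Big).
\end{equation}
For $r\ge2$, put
\[ \vartheta_r(X)=\|\xi_0\|_r^2\sum_{j\ge1}b_j .\]
If $\vartheta_r(X)<1$, Minkowski's inequality gives $\|\sigma_0^2\|_{r/2}\le b_0/(1-\vartheta_r(X))$, and hence $\E|X_0|^r<\infty$.

When $\lambda=0$, we call $X$ an \emph{ARMA-GARCH} process. It then belongs to a class $\mathcal{AC}(M,f)$ in which $f$ and $M$ have geometrically decaying Lipschitz coefficients. A general $\lambda$ gives the \emph{in-mean} model of Engle {\it et al.} \cite{ELR}. We write AR when $\psi=1$, ARCH when $D=1$, and GARCH($3,3$) when $C$ and $D$ have degree at most $3$. The volatility satisfies the recursion $D(L)\sigma_t^2=D(1)b_0+C(L)\varepsilon_t^2$. As in Nelson and Cao \cite{NC}, nonnegativity is imposed on the weights $b_j$, and not on each coefficient of this recursion. For ARCH models the two requirements coincide.

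We shall use three families, in which the orders that are not specified are arbitrary:
\begin{itemize}
\item $\G_1$: the AR-GARCH($3,3$) processes with $\lambda=0$ whose innovation law is a mixture of two Gaussian laws with a common variance;
\item $\G_2$: the AR-ARCH processes with $\lambda=0$ and innovations of the same kind;
\item $\G_3$: the AR-ARCH-in-mean processes with $\xi_0\sim\mathcal N(0,1)$.
\end{itemize}
In all three, $\E\xi_0=0$ and $\E\xi_0^2=1$. The families $\G_1$ and $\G_2$ are contained in $\mathbf H$.

\subsection{The modes of approximation}
Stationary means strictly stationary, and we identify a process with its law. Weak convergence is the convergence of all finite-dimensional distributions. We also use
\[ d_n(X,Y)=\sup_{E}\big|\PP((X_1,\ldots,X_n)\in E)-\PP((Y_1,\ldots,Y_n)\in E)\big|, \]
where $E$ ranges over the Borel subsets of $\R^n$.

Let $\Sac$ be the set of stationary real processes whose finite-dimensional distributions all have Lebesgue densities. It contains $\G_1$, $\G_2$ and $\G_3$. We equip it with the metric $\sum_n2^{-n}d_n$, which is complete by the completeness of $L^1(\R^n)$ and Kolmogorov's extension theorem.

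\section{Asymptotic results}
We begin with four natural parts of $\mathbf H$ that do restrict the observations. Let $S$ be uniform on $\{-1,1\}$.

\begin{Prop}\label{prop}
Consider one of the following classes of processes (\ref{model}), with $\lambda=0$ and no bound on the orders:
\begin{enumerate}
\item[(a)] $b_j=0$ for all $j\ge1$ (no GARCH part);
\item[(b)] $\phi=\psi=1$ (no ARMA part);
\item[(c)] $\xi_0$ has a symmetric unimodal density;
\item[(d)] $\E\varepsilon_0^4\le C_0(\E\varepsilon_0^2)^2$, for a fixed constant $C_0$.
\end{enumerate}
There is $c>0$ such that every process of the class satisfies
\[ \PP\big(\,\big||X_0|-1\big|<c,\ |X_0+X_1|<c\,\big)\le1-c .\]
In particular, the stationary process $((-1)^tS)_{t\in\Z}$ is not in the weak closure of the class.
\end{Prop}

\noindent The main theorem states that no such restriction holds for the whole family.

\begin{Theo}\label{th1}
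Let $Y$ be any stationary real process, let $r\ge2$, and let $\G$ be $\G_1$ or $\G_2$. There is a sequence $(X^{(k)})$ in $\G$ such that, as $k\to\infty$,
\begin{enumerate}
\item $X^{(k)}$ converges weakly to $Y$;
\item $d_n(X^{(k)},Y)\to0$ for every $n$ such that $(Y_1,\ldots,Y_n)$ has a density;
\item $\vartheta_r(X^{(k)})\to0$, and each $X^{(k)}$ has a finite moment of order $r$.
\end{enumerate}
\end{Theo}

\noindent With an in-mean term, the innovation law need not vary, and the moments can be controlled.

\begin{Theo}\label{th2}
Theorem \ref{th1} also holds for $\G=\G_3$. If $\E|Y_0|^r<\infty$, the sequence in $\G_3$ can be chosen so that, in addition, $\E|X_0^{(k)}|^r\to\E|Y_0|^r$. All joint moments of total degree at most $r$ then converge to those of $Y$.
\end{Theo}

\begin{rem}
\begin{enumerate}
\item The target need not be ergodic or mixing. It may be a threshold autoregression, a stochastic volatility process with leverage, or a chaotic orbit. It may also be the periodic repetition of any finite record, started at a random phase. The record is then reproduced, to any accuracy and over any fixed horizon, with probability close to one. This is to be compared with the probability $1/e$ in \cite{BB1}.
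\item Theorem \ref{th1} does not assert the convergence of moments. The processes constructed in its proof have rare and very large bursts. By Proposition \ref{prop}(d), the kurtosis of their errors cannot in general remain bounded. Thus a finite fourth moment leaves the family dense, whereas a known bound on the kurtosis does not.
\item The autoregressive polynomials are stable, but they are not required to satisfy the stronger $\ell^1$ contraction condition used in \cite{BW,K}. The processes of Theorem \ref{th2} are causal functions of their innovations. We do not claim that their volatility can be recovered from past observations.
\end{enumerate}
\end{rem}

\noindent In the two corollaries, $\G$ is any one of $\G_1,\G_2,\G_3$. A procedure that is valid under $\mathbf H$ is in particular valid on $\G_1$ and on $\G_2$.

\begin{cor}\label{cor1}
\begin{enumerate}
\item Let $\widehat m_n$ be a measurable selection rule based on $n$ observations, and let $\mathcal M'$ be a measurable set of its possible outcomes. Then
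\[ \sup_{P\in\G}P(\widehat m_n\in\mathcal M')=\sup_{P\in\Sac}P(\widehat m_n\in\mathcal M').\]
Likewise, a test of level $\alpha$ on $\G$ has power at most $\alpha$ at every element of $\Sac$.
\item Let $T$ be a stopping time of $(X_t)_{t\ge1}$, at which the model is rejected. If $P(T<\infty)\le\alpha$ for all $P\in\G$, then the same bound holds for all $P\in\Sac$.
\end{enumerate}
\end{cor}

\noindent Suppose, for example, that a rule consistently selects a rival model at just one process of $\Sac$. Then its largest probability of selecting that rival under $\mathbf H$ tends to one.

Consistency is a pointwise requirement, and so asks for less than a uniform level. The next corollary treats this case. A process is \emph{deterministic} if $X_0$ is almost surely a measurable function of $(X_s)_{s<0}$. Such a process belongs to no class (\ref{AC}).

\begin{cor}\label{cor2}
Let $\Psi_n:\R^n\to[0,1]$ be measurable tests such that $\limsup_n\E_P\Psi_n\le\alpha$ for each $P\in\G$. There is a dense $G_\delta$ subset of $\Sac$ whose elements $P$ are ergodic, are deterministic, and satisfy
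\[ \liminf_{n\to\infty}\E_P\Psi_n\le\alpha .\]
In particular, no rule chooses between $\G$ and the ergodic processes outside all the classes (\ref{AC}) in a weakly consistent way, and so none does in a strongly consistent way.
\end{cor}

\section{Concluding remarks}
The consistency theorems of \cite{BKK,K} identify the true model within a fixed regular collection, and our results do not contradict them. They concern what is left when the bounds on the orders are removed. If the innovation law is unspecified, no test with a controlled level can then refute the ARMA-GARCH hypothesis from stationary data with densities. Testable restrictions have to come from additional assumptions, such as those of Proposition \ref{prop}.

The proofs give no useful bound on the orders needed for a given accuracy, and it would be of interest to find the right rate. We do not know whether GARCH($3,3$) can be replaced by GARCH($1,1$): our construction needs two complex poles to create a rotation and a real one to keep the weights nonnegative. The exact closure in case (c) of Proposition \ref{prop} is also left open.

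\section{Proofs of the main results}
Throughout, $\zeta$ and $\zeta'$ are sequences of iid $\mathcal N(0,1)$ variables. In an expression such as $Y+\delta\zeta$, the two terms are independent. We use the following consequence of the inequalities of Burkholder (\cite{HH}, Theorem 2.10) and Minkowski. If $(m_t)$ is a stationary martingale difference sequence and $s\ge2$, then
\begin{equation}\label{burk}
\Big\|\sum_jx_jm_{t-j}\Big\|_s\le C_s\Big(\sum_j|x_j|^2\Big)^{1/2}\|m_0\|_s .
\end{equation}
We also use the expansion
\begin{equation}\label{sqrt}
\Big|\sqrt{1+x}-\sum_{k=0}^Kg_kx^k\Big|\le C_K|x|^{K+1}\quad(x\ge-1),\qquad g_k=\binom{1/2}{k}\ne0 .
\end{equation}

\begin{lem}\label{lemTV}
Let $\delta>0$.
\begin{enumerate}
\item If random vectors $R^{(k)}$ converge in law to $R$ in $\R^n$, then $d_n(R^{(k)}+\delta\zeta,R+\delta\zeta)\to0$.
\item If $(X_t)$ is adapted to a filtration $(\F_t)$ and $R_1,\ldots,R_n$ are $\F_0$-measurable, then
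\[ d_n(X,R+\delta\zeta')\le\sum_{t=1}^n\E\,d_{TV}\big(\mathcal L(X_t\mid\F_{t-1}),\,\mathcal N(R_t,\delta^2)\big).\]
\end{enumerate}
\end{lem}

\paragraph{Proof.}
For the first part, take an almost surely convergent representation of the $R^{(k)}$. The map $x\mapsto\mathcal N(x,\delta^2\mathrm{Id})$ is continuous in total variation, so dominated convergence applies.

For the second, take $\zeta'$ independent of $\F_n$ and put
\[ H^{t}=(X_1,\ldots,X_t,R_{t+1}+\delta\zeta'_{t+1},\ldots,R_n+\delta\zeta'_n).\]
Given $\F_{t-1}$, the vectors $H^t$ and $H^{t-1}$ differ only in their $t$-th coordinate, which is conditionally independent of the others. Their total variation distance is therefore at most the $t$-th term of the sum. The triangle inequality ends the proof.
\fin

\begin{lem}\label{lemAR}
Let $A$ be a real rational function with no zero and no pole in the closed unit disc. There are stable real polynomials $\Phi$ with $\Phi(0)=1/A(0)$ for which $\|A-1/\Phi\|_{\ell^1}$ is arbitrarily small.
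\end{lem}

\paragraph{Proof.}
The Taylor polynomials $\Phi$ of $1/A$ converge uniformly on a closed disc of radius greater than one that contains no zero or pole of $A$. They eventually have no zero there, and $1/\Phi\to A$ uniformly on that disc. Cauchy's estimates give the convergence in $\ell^1$.
\fin

We now introduce two kinds of stationary processes that will serve as intermediate targets. Let $U,Z_1,Z_2,\ldots$ be independent standard complex Gaussian variables, so that $\E|U|^2=1$ and $\E U^2=0$.

A \emph{rotation process} has the form
\begin{equation}\label{rot}
Y_t=Q(e^{\ii\omega t}U),\qquad Q(z)=\sum_{a+b\le K}c_{ab}z^a\bar z^b,
\end{equation}
where $K\ge1$, $c_{ba}=\overline{c_{ab}}$, and $\omega/2\pi$ is irrational.

For $\gamma\in\Z^m$, put $|\gamma|=\sum_l|\gamma_l|$ and $Z^\gamma=\prod_lZ_l^{\gamma_l^+}\bar Z_l^{\gamma_l^-}$. A \emph{harmonic process} has the form
\begin{equation}\label{harm}
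Y_t=\sum_{\gamma\in\Z^m,\ |\gamma|\le K}c_\gamma e^{\ii\nu_\gamma t}Z^\gamma,\qquad\nu_\gamma=\sum_{l=1}^m\gamma_l\omega_l,
\end{equation}
where $K\ge1$, $c_{-\gamma}=\overline{c_\gamma}\ne0$, and $\omega_1,\ldots,\omega_m,2\pi$ are linearly independent over $\mathbb Q$.

The next lemma combines the classical approximation by periodic processes (see \cite{P}) with It\^o's off-diagonal approximation of Gaussian polynomials \cite{I}.

\begin{lem}\label{lemdense}
Every stationary real process $Y$ is a weak limit of rotation processes, and also of harmonic processes. If $\E|Y_0|^r<\infty$ for a given $r\ge2$, the $r$-th absolute moments can be made to converge as well.
\end{lem}

\paragraph{Proof.}
Both modes of convergence are metrizable, so we may proceed by successive approximations. By truncation, assume that $Y$ is bounded.

Fix an integer $\ell$. Since $|U|$ has no atom, there are bounded measurable functions $f_j$ such that $(f_0(|U|),\ldots,f_{\ell-1}(|U|))$ has the law of $(Y_0,\ldots,Y_{\ell-1})$. Put
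\[ J(z)=\lfloor\ell\arg z/2\pi\rfloor,\qquad F(z)=f_{J(z)}(|z|),\]
with $\arg z\in[0,2\pi)$. The variable $J(U)$ is uniform on $\{0,\ldots,\ell-1\}$ and independent of $|U|$. Hence
\begin{equation}\label{period}
Y'_t=F(e^{2\pi\ii t/\ell}U)
\end{equation}
is the periodic repetition of a block of $Y$, with an independent uniform phase, and $d_n(Y',Y)\le n/\ell$.

Polynomials are dense in $L^r$ of a Gaussian measure (\cite{J}, Theorem 2.11). We may thus replace $F$ by a real-valued polynomial $Q$ in $z,\bar z$. By rotation invariance, the $L^r$ error is the same for every $t$. A small change of the frequency $2\pi/\ell$ now gives a rotation process.

It remains to approximate (\ref{rot}) by harmonic processes. Represent $U$ as $m^{-1/2}\sum_{l\le m}Z_l$, and put
\[ S_{a,b}=m^{-(a+b)/2}\sum Z_{l_1}\cdots Z_{l_a}\bar Z_{l_{a+1}}\cdots\bar Z_{l_{a+b}},\]
the sum being over distinct indices in $\{1,\ldots,m\}$. Then $\|S_{a,b}\|_2=\mathcal O(1)$ as $m\to\infty$. Multiply by $U$, separate the terms in which an index is repeated, and write $|Z_l|^2=1+(|Z_l|^2-1)$. This gives
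\[ US_{a,b}=S_{a+1,b}+b\,\frac{m-a-b+1}{m}\,S_{a,b-1}+R_{a,b}.\]
Here $m^{(a+b+1)/2}R_{a,b}$ is a sum of $\mathcal O(m^{a+b})$ products of independent centered variables, since $Z_l^2$ and $|Z_l|^2-1$ are centered. Products with different index sets are orthogonal, so $\|R_{a,b}\|_2=\mathcal O(m^{-1/2})$.

All the $L^s$ norms are equivalent on Gaussian polynomials of bounded degree (\cite{J}, Theorem 5.10), so these bounds hold in every $L^s$. Conjugation gives a similar formula for $\bar US_{a,b}$. By induction and H\"older's inequality, $Q(U)$ is a linear combination of the $S_{a,b}$, $a+b\le K$, up to an error that tends to zero in $L^r$. Its real part has the form $\sum_{|\gamma|\le K}c_\gamma Z^\gamma$ with $c_{-\gamma}=\overline{c_\gamma}$.

Replacing each $Z_l$ by $e^{\ii\omega t}Z_l$, we approximate $Y_t$ with the same error by (\ref{harm}), with all $\omega_l$ equal to $\omega$. Small changes of the $c_\gamma$ and the $\omega_l$ give a harmonic process.
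\fin

\paragraph{Proof of Proposition \ref{prop}}~

\medskip

If the claim fails, the class contains a sequence along which $|X_0|\to1$ and $X_0+X_1\to0$ in probability. Since $X_0$ and $X_1$ have the same law, $(X_0,X_1)$ converges in law to $(S,-S)$. We drop the index of the sequence, pass to subsequences when needed, and write $X_t=\mu'+\sum_{j\ge0}a_j\varepsilon_{t-j}$, with $a_{-1}=0$.

\medskip

(a) Let $\varepsilon^*_j$ be iid symmetrizations of $\varepsilon_0$. Put $T_J=\sum_{j\le J}a_j\varepsilon_j^*$ and $G_J=\E e^{\ii\pi T_J/2}$. Then $G_{-1}=1$ and $G_\infty=|\E e^{\ii\pi X_0/2}|^2\to0$.

The variable $-\sum_{j=-1}^Ja_{j+1}\varepsilon_j^*$ has the law of $T_{J+1}$. It differs from $T_J$ by $\sum_{j=-1}^J(a_j+a_{j+1})\varepsilon^*_j$, which is a partial sum of a symmetrization of $X_0+X_1$. By L\'evy's inequality, this difference tends to zero in probability uniformly in $J$. So $\sup_J|G_{J+1}-G_J|\to0$, and we can choose $J$ with $G_J\to1/2$.

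Splitting the series at $J$ writes $X_0$ as a sum of two independent variables. The squared moduli of their characteristic functions at $\pi/2$ tend to $1/2$ and $0$. By the symmetrization inequalities, both are tight after opposite translations. In the limit, $S$ is a sum of two independent nondegenerate variables. This is impossible, because the support of such a sum has at least three points.

\medskip

(b) After a change of sign, we may assume that $\mu'\le0$. Then
\[ \PP(X_0<0<X_1)\le\PP(X_0<0)\,\PP(\xi_1>0),\]
so $\PP(\xi_1>0)\to1$. The events $\{X_t>0\}$ and $\{|\varepsilon_t|>-\mu'\}$ thus differ by a set of probability $o(1)$. By (\ref{volterra}), $|\varepsilon_0|$ and $|\varepsilon_1|$ are nondecreasing functions of the independent variables $|\xi_j|$. Increasing events of independent variables are nonnegatively correlated (Harris's inequality). Hence $\PP(X_0>0,X_1>0)\ge1/4-o(1)$, whereas this probability tends to zero.

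\medskip

(c) We first note a fact about iid uniform signs $s_j$ and deterministic square summable $x_j\ge0$. If $|\sum_jx_js_j|\to1$ in probability, then the largest $x_j$ tends to $1$ and the second largest to $0$. Indeed, flipping one sign preserves the law, so the distance from $x_j$ to $\{0,1\}$ tends to zero uniformly in $j$. If two coefficients were close to $1$, flipping both signs would change the sum by about $4$ with probability $1/2$. If all were close to $0$, the central limit theorem would allow only Gaussian limits, possibly degenerate.

The law of $X_0$ is symmetric about $\mu'$, so $\mu'\to0$. The signs of the $\varepsilon_t$ are iid and independent of their moduli. Apply the above fact conditionally, with $x_j=|a_j\varepsilon_{-j}|$. For each $\eta\in(0,1/4)$, with probability tending to one, exactly one $x_j$ exceeds $1/2$, and it lies within $\eta$ of $1$.

When $a_j\neq0$, the conditional density of $x_j$ given $(\xi_s)_{s<-j}$ is nonincreasing on $(0,\infty)$. The conditional probability of $\{|x_j-1|<\eta\}$ is then at most $8\eta$ times that of $\{x_j>1/2\}$. Therefore
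\[ \sum_j\PP\big(|x_j-1|<\eta,\ \sup_{i>j}x_i\le1/2\big)\le8\eta\sum_j\PP\big(x_j>1/2,\ \sup_{i>j}x_i\le1/2\big)\le8\eta .\]
This is a contradiction for $\eta<1/8$.

\medskip

(d) Rescale the $a_j$ so that $\E\varepsilon_0^2=1$. By (\ref{burk}), the standardized version of $X_0$ is bounded in $L^4$, so it cannot concentrate near a constant. As $X_0$ is tight, $\sum_ja_j^2$ and $\mu'$ are bounded, and $X_0$ is bounded in $L^4$. It follows that $\sum_ja_j^2\to1$ and $\sum_j(a_j+a_{j+1})^2\to0$. Hence $\max_ja_j^2\le\sum_j|a_j^2-a_{j+1}^2|\to0$.

Fix $x\in(0,1)$ and choose $J$ with $\sum_{j\le J}a_j^2\to x$. Let $(W,V)$ be a limit in law of
\[ \Big(\sum_{j\le J}a_j\varepsilon_{-j},\ \mu'+\sum_{j>J}a_j\varepsilon_{-j}\Big).\]
Then $W+V$ has the law of $S$. Uniform integrability gives $\E[W\mid V]=0$ and $\E W^2=x$. By (\ref{burk}), $\E W^4\le Cx^2$, where $C$ depends only on $C_0$. Given $V$, the variable $W+V$ takes the values $\pm1$ and has mean $V$. Thus
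\[ \E[W^4\mid V]=(1-V^2)(1+3V^2)\ge1-V^2=\E[W^2\mid V].\]
So $x\le Cx^2$, which is false for small $x$.
\fin

\paragraph{Proof of Theorem \ref{th1}}~

\medskip

We shall prove the following claim.
\begin{quote}
$(*)$ For every rotation process $Y$, every $n\ge1$ and all $\delta,\eta>0$, there is $X\in\G$ with $d_n(X,Y+\delta\zeta)<\eta$ and $\vartheta_r(X)<\eta$.
\end{quote}
By Lemmas \ref{lemdense} and \ref{lemTV}(1), the claim extends to every stationary $Y$. Apply it with $n=k$ and $\delta=\eta=1/k$ to obtain $X^{(k)}$. As $\delta\to0$, the process $Y+\delta\zeta$ converges weakly to $Y$. It also converges for $d_n$ when $(Y_1,\ldots,Y_n)$ has a density, by the continuity of translations in $L^1(\R^n)$. The theorem follows.

So let $Y$ be given by (\ref{rot}). Let $\Gamma$ be the set of triples $\gamma=(\gamma_0,\gamma_1,\gamma_2)$ of nonnegative integers with $1\le|\gamma|\le K$, and put $q=\#\Gamma$. In this proof, $x^\gamma$ means $x_0^{\gamma_0}x_1^{\gamma_1}x_2^{\gamma_2}$. We fix two parameters $\theta$ and $\rho$, in this order, and then let a third parameter $\tau$ tend to zero.

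\medskip

1. \emph{Choice of $\theta$ and $\rho$.} Take $\theta\in(0,1/2)$ with $n(nq+n+2)\theta<\eta/3$. Let $(I_t)$ be iid Bernoulli($\theta$) variables, independent of $\zeta$. The event
\[ E=\{I_t=0\text{ for }-nq\le t\le n\} \]
satisfies $\PP(E^c)\le(nq+n+1)\theta$. For $\rho\in(0,1)$, put
\[ \varrho=(\varrho_0,\varrho_1,\varrho_2)=(\rho^{1/\sqrt2},\rho e^{\ii\omega},\rho e^{-\ii\omega}),\qquad
\varsigma=\Big(\frac{1-\rho^2}{\theta(1-\theta)}\Big)^{1/2},\qquad U_\rho=\varsigma\sum_{j\ge1}\varrho_1^jI_{-j}.\]
Since $e^{2\ii\omega}\ne1$, we have, as $\rho\to1$,
\[ \E U_\rho\to0,\qquad\E|U_\rho-\E U_\rho|^2\to1,\qquad\E(U_\rho-\E U_\rho)^2\to0 .\]
The summands are bounded by $\varsigma\to0$, so $U_\rho$ converges in law to $U$ by Lindeberg's theorem. Write $Y^\rho_t=Q(\varrho_1^tU_\rho)$. By Lemma \ref{lemTV}(1), we can fix $\rho$ such that
\begin{equation}\label{rho}
d_n(Y^\rho+\delta\zeta,Y+\delta\zeta)<\eta/3 .
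\end{equation}

The numbers $\varrho^{n\gamma}$, $\gamma\in\Gamma$, lie in the open unit disc. They are distinct, because the modulus determines $\gamma_0$ and $\gamma_1+\gamma_2$, and the argument determines $\gamma_1-\gamma_2$. From now on, limits and $\mathcal O$ symbols refer to $\tau\to0$.

\medskip

2. \emph{The volatility.} The variable $e_t=1-I_t/\theta$ is centered, with variance $v=(1-\theta)/\theta>1$. We have $e_t^2/v=1/v+\Delta I_t$, where $\Delta=v-1/v>0$. Define
\[ b_j=\tau(2\varrho_0^j+\varrho_1^j+\varrho_2^j)\quad(j\ge1),\qquad b(z)=\sum_{j\ge1}b_jz^j,\qquad b_0=1-b(1)/v .\]
The $b_j$ are nonnegative because $\varrho_0>\rho$. Moreover $b(z)=\tau zC_1(z)/D(z)$, where $D(z)=\prod_l(1-\varrho_lz)$ and $\deg C_1\le2$. Let $h$ be the solution, given by a series as in (\ref{volterra}), of
\[ h_t=b_0+\sum_{j\ge1}b_jh_{t-j}e_{t-j}^2/v .\]
For small $\tau$ we have $1/2\le b_0\le h_t\le2$. The equation can be rewritten as
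\[ \big(1-b(L)/v\big)(h_t-1)=\Delta\,b(L)(I_th_t).\]

The cubic $D(z)-\tau zC_1(z)/v$ has simple roots, which tend to those of $D$. Partial fractions give
\[ \frac{b(z)}{1-b(z)/v}=\frac{\tau zC_1(z)}{D(z)-\tau zC_1(z)/v}=\tau\sum_{l=0}^2\frac{u_l\tilde\varrho_lz}{1-\tilde\varrho_lz},\]
with $\tilde\varrho\to\varrho$ and $u=(u_0,u_1,u_2)\to(2,1,1)$. The quantities of index $0$ are real, and those of indices $1$ and $2$ are conjugate. Since $b(1)/v<1$, the operator $1-b(L)/v$ is invertible on bounded sequences. Hence
\begin{equation}\label{hV}
h_t=1+\tau\Delta\sum_{l=0}^2u_lV_{l,t},\qquad V_{l,t}=\sum_{j\ge1}\tilde\varrho_l^{\,j}I_{t-j}h_{t-j}.
\end{equation}
The vectors $V_t=(V_{0,t},V_{1,t},V_{2,t})$ are uniformly bounded, and $V_{2,t}=\overline{V_{1,t}}$. Also $h_t\to1$ and $\varsigma V_{1,0}\to U_\rho$ uniformly. The key property is the exact relation
\begin{equation}\label{exact}
V_{l,t+1}=\tilde\varrho_lV_{l,t}\quad\text{whenever }I_t=0 .
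\end{equation}
By (\ref{sqrt}) and (\ref{hV}), we have, uniformly,
\begin{equation}\label{exph}
\sqrt{h_t}=1+\sum_{\gamma\in\Gamma}\beta_\gamma\tau^{|\gamma|}V_t^\gamma+\mathcal O(\tau^{K+1}),\qquad
\beta_\gamma=g_{|\gamma|}\frac{|\gamma|!}{\gamma_0!\gamma_1!\gamma_2!}\Delta^{|\gamma|}u^\gamma .
\end{equation}
Each $\beta_\gamma$ has a nonzero limit.

\medskip

3. \emph{The linear filter.} Put $G_\gamma=c_{ab}\varsigma^{a+b}/(\beta_\gamma\tau^{a+b})$ if $\gamma=(0,a,b)$, and $G_\gamma=0$ if $\gamma_0>0$. Let $H$ be the polynomial of degree less than $q$ such that $H(\tilde\varrho^{-n\gamma})=G_\gamma$ for all $\gamma\in\Gamma$. Exchanging $\gamma_1$ and $\gamma_2$ conjugates both the node and the value, so $H$ is real. The nodes have distinct limits, so $\|H\|_{\ell^1}=\mathcal O(\tau^{-K})$. Set
\[ A(z)=\tau^{-K-1/2}\prod_{\gamma\in\Gamma}(1-\tilde\varrho^{\,n\gamma}z^n)+H(z^n).\]
Then $A(\tilde\varrho^{-\gamma})=G_\gamma$ and, coefficientwise,
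\begin{equation}\label{Pi}
\tau^{K+1/2}A(z)\longrightarrow\Pi(z)=\prod_{\gamma\in\Gamma}(1-\varrho^{n\gamma}z^n)=\sum_{i=0}^q\pi_iz^{ni},\qquad\pi_0=1 .
\end{equation}
Since $\Pi$ is stable, for small $\tau$ the polynomial $A$ is stable and $A(0)>0$.

Let $1\le t\le n$ and $0\le j\le nq$. On $E$ we have $e_{t-j}=1$ and, by (\ref{exact}), $V_{t-j}^\gamma=\tilde\varrho^{-j\gamma}V_t^\gamma$. Thus $A(L)V_t^\gamma=G_\gamma V_t^\gamma$ on $E$. After filtering, the remainder in (\ref{exph}) is $\mathcal O(\|A\|_{\ell^1}\tau^{K+1})=\mathcal O(\tau^{1/2})$. Therefore, uniformly on $E$,
\begin{equation}\label{signal}
c_{00}-A(1)+A(L)\big(\sqrt{h_t}\,e_t\big)=Q(\varsigma V_{1,t})+\mathcal O(\tau^{1/2})=Y_t^\rho+o(1).
\end{equation}

\medskip

4. \emph{The approximating process.} Put
\[ \delta'=\delta\Big(\sum_{i=0}^q\pi_i^2\Big)^{-1/2},\qquad\kappa=\delta'\tau^{K+1/2},\qquad\tilde e_t=e_t+\kappa\zeta_t .\]
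For $\G_1$, take $J=\infty$. For $\G_2$, take a finite $J$ with $\sum_{j>J}b_j\le\tau\kappa$. Let $\tilde h$ be the series solution of
\[ \tilde h_t=b_0+\sum_{1\le j\le J}b_j\tilde h_{t-j}\tilde e_{t-j}^{\,2}/v .\]
It is square integrable for small $\tau$. Subtract the equation of $h$, and use the independence of $\tilde e_t$ and $(h_t,\tilde h_t)$:
\[ \|\tilde h_0-h_0\|_2\le\frac{b(1)}v\Big(\|\tilde e_0^{\,2}\|_2\,\|\tilde h_0-h_0\|_2+2\|\tilde e_0^{\,2}-e_0^2\|_2\Big)+2v\tau\kappa .\]
Hence $\|\tilde h_0-h_0\|_2=\mathcal O(\tau\kappa)$. The same bound holds for the square roots, since $h_0,\tilde h_0\ge1/2$.

By Lemma \ref{lemAR}, choose a stable $\Phi$ with $\Phi(0)=1/A(0)$ and $\|A-1/\Phi\|_{\ell^1}\le\tau$. Define
\[ X_t=c_{00}-A(1)+\Phi(L)^{-1}\big(\tilde h_t^{1/2}\tilde e_t\big).\]
This process satisfies (\ref{model}) with $\lambda=0$, $\psi=1$ and
\[ \phi=A(0)\Phi,\qquad\xi_t=\tilde e_t/\|\tilde e_0\|_2,\qquad\sigma_t=A(0)\|\tilde e_0\|_2\,\tilde h_t^{1/2}.\]
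Its ARCH weights are $b_j\|\tilde e_0\|_2^2/v$ for $1\le j\le J$. So $X\in\G$ for small $\tau$, and $\vartheta_r(X)=\mathcal O(\tau)$.

\medskip

5. \emph{Total variation.} The difference between $X_t$ and the left side of (\ref{signal}) is
\[ (1/\Phi-A)(L)\big(\tilde h_t^{1/2}\tilde e_t\big)+A(L)\big((\tilde h_t^{1/2}-h_t^{1/2})e_t\big)+\kappa A(L)\big(\tilde h_t^{1/2}\zeta_t\big).\]
The first two terms are $\mathcal O(\tau)$ in $L^2$. By (\ref{Pi}), the third converges in $L^2$ to $\delta'\Pi(L)\zeta_t$. Let $\F_t=\sigma(I_s,\zeta_s:s\le t)$ and, for $1\le t\le n$,
\[ R_t=Y_t^\rho+\delta'\sum_{i=1}^q\pi_i\zeta_{t-ni}.\]
These variables are $\F_0$-measurable, and $(X_t-R_t-\delta'\zeta_t)\mathbf 1_E\to0$ in probability.

We can write $X_t=m_t+A(0)\tilde h_t^{1/2}(\kappa\zeta_t-I_t/\theta)$, where $m_t$ and $\tilde h_t$ are $\F_{t-1}$-measurable. The law of $X_t$ given $\F_{t-1}$ is thus within $\theta$ of $\mathcal N(m_t,A(0)^2\kappa^2\tilde h_t)$ in total variation. This variance tends to $\delta'^2$ in probability, and it follows that $(m_t-R_t)\mathbf 1_E\to0$ in probability. Lemma \ref{lemTV}(2) yields
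\[ \limsup_{\tau\to0}d_n(X,R+\delta'\zeta')\le n\big(\theta+\PP(E^c)\big)<\eta/3 .\]

Finally, the indices $t-ni$ with $1\le t\le n$ and $1\le i\le q$ are distinct, and $Y^\rho$ is independent of $\zeta$. By the choice of $\delta'$, the vector $(R_t+\delta'\zeta'_t)_{1\le t\le n}$ has the law of $(Y_t^\rho+\delta\zeta_t)_{1\le t\le n}$. Together with (\ref{rho}), this proves $(*)$.
\fin

\paragraph{Proof of Theorem \ref{th2}}~

\medskip

Let $Y$ be a harmonic process (\ref{harm}) and let $\delta>0$. We construct processes $X\in\G_3$, indexed by an integer $N\to\infty$, such that for all $n\ge1$ and $s\ge2$,
\begin{equation}\label{goal}
d_n(X,Y+\delta\zeta)\to0,\qquad\vartheta_s(X)\to0,\qquad\|X_0\|_s=\mathcal O(1).
\end{equation}
This implies $\E|X_0|^r\to\E|Y_0+\delta\zeta_0|^r$. The theorem then follows from Lemmas \ref{lemdense} and \ref{lemTV}(1), by the diagonal argument used after $(*)$. The statement on joint moments follows from the uniform integrability of $|X_0^{(k)}|^r$.

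The family $\G_3$ is invariant under translations, so we may assume that $c_0=1$. Below, an estimate in $L^s$ is meant for each fixed $s\ge2$ and all large $N$. Gaussian shocks arrive at every date, so (\ref{exact}) is no longer available. We replace it by an approximate relation that holds to every order.

\medskip

1. \emph{The volatility.} Fix a $C^\infty$ function $\Omega\ge0$, supported in $[1,2]$, with $\int\Omega^2=1$. Put
\[ b_j=\frac{\Omega(j/N)}{N\sqrt{2N}}\Big(2m+2\sum_{l=1}^m\cos(\omega_lj)\Big)\ge0,\qquad B=\sum_{j\ge1}b_j=\mathcal O(N^{-1/2}).\]
Let $h$ be the series solution of $h_t=1-B+\sum_jb_jh_{t-j}\zeta_{t-j}^2$. Since $B\to0$, we have $\|h_0\|_s=\mathcal O(1)$. Write
\[ h_t-1=\sum_jb_jh_{t-j}(\zeta_{t-j}^2-1)+\sum_jb_j(h_{t-j}-1).\]
As $(\sum_jb_j^2)^{1/2}=\mathcal O(1/N)$, inequality (\ref{burk}) gives $\|h_0-1\|_s=\mathcal O(1/N)$.

Let $\chi_t=h_t\zeta_t^2-1=(\zeta_t^2-1)+(h_t-1)\zeta_t^2$. Uniformly over weights $|x_j|\le1$, we have in $L^s$
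\begin{equation}\label{chi}
\sum_{j=1}^{3N}x_j\chi_{t-j}=\sum_{j=1}^{3N}x_j(\zeta_{t-j}^2-1)+\mathcal O(1)=\mathcal O(\sqrt N).
\end{equation}
With $\omega_0=0$, define for $0\le l\le m$
\[ W_{l,t}=\frac1{\sqrt{2N}}\sum_j\Omega(j/N)e^{\ii\omega_lj}\chi_{t-j}.\]
Since $h_t-1=\sum_jb_j\chi_{t-j}$, we obtain the identity
\begin{equation}\label{hW}
h_t-1=\frac1N\Big(2mW_{0,t}+\sum_{l=1}^m\big(W_{l,t}+\overline{W_{l,t}}\big)\Big).
\end{equation}
The sum $N^{-1}\sum_j\Omega(j/N)^2e^{\ii\nu j}$ tends to $1$ if $\nu=0$, and to $0$ if $\nu\notin2\pi\Z$. By (\ref{chi}) and the central limit theorem, the vector $\mathbf W_t=(W_{1,t},\ldots,W_{m,t})$ converges in law to $(Z_1,\ldots,Z_m)$.

\medskip

2. \emph{Frequencies.} Say that a stationary process $V$, which depends on $N$, \emph{has frequency} $\nu$ if
\[ \|(1-e^{\ii\nu}L)^kV_t\|_s=\mathcal O(N^{-k})\qquad\text{for all }k\ge0\text{ and }s\ge2 .\]
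Applying $(1-e^{\ii\omega_l}L)^k$ to $W_{l,t}$ replaces $\Omega(j/N)$ by its $k$-th difference in $j$, which is $\mathcal O(N^{-k})$. By (\ref{chi}), $W_l$ has frequency $\omega_l$. Its conjugate has frequency $-\omega_l$.

The definition says that the $k$-th differences of $e^{-\ii\nu t}V_t$ are $\mathcal O(N^{-k})$ in every $L^s$. By the Leibniz formula for differences and H\"older's inequality, frequencies add under products.

\medskip

3. \emph{The linear filter.} For $|\gamma|\le K$, put
\[ \beta_\gamma=g_{|\gamma|}\frac{|\gamma|!}{\prod_l|\gamma_l|!},\qquad G_\gamma=\frac{c_\gamma}{\delta\beta_\gamma}N^{|\gamma|-K}.\]
Note that $G_0>0$. Choose $w_\gamma$ such that $w_\gamma^{8K}=G_\gamma$, $\mathrm{Re}\,w_\gamma>0$ and $w_{-\gamma}=\overline{w_\gamma}$. For some positive constants $c$ and $C$, we have $cN^{-1/8}\le|w_\gamma|\le C$. With $\iota=N^{-1/2}$, define
\[ P_\gamma(z)=\frac{\iota}{1-(1-\iota)e^{\ii\nu_\gamma}z},\qquad
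F_\gamma(z)=1+(w_\gamma-1)P_\gamma(z)=\frac{(1-\iota)(1-e^{\ii\nu_\gamma}z)+\iota w_\gamma}{(1-\iota)(1-e^{\ii\nu_\gamma}z)+\iota},\]
and
\[ A(z)=\prod_{|\gamma|\le K}F_\gamma(z)^{8K}=\sum_{j\ge0}a_jz^j .\]
The coefficients $a_j$ are real. For $|z|\le1$, the numerator and the denominator of $F_\gamma$ have positive real parts. So $A$ has no zero and no pole in the closed unit disc.

The function $A$ is a polynomial in the $P_\gamma$, of fixed degree, with bounded coefficients and constant term $1$. We have $\|P_\gamma\|_{\ell^1}=1$ and $\|P_\gamma\|^2_{\ell^2}\le\iota$. The moduli of the coefficients of $P_\gamma$ have generating function $\iota/(1-(1-\iota)z)$, whose $k$-th derivative at $1$ is $\mathcal O(\iota^{-k})$. Hence
\begin{equation}\label{Anorm}
\|A-1\|_{\ell^2}\to0,\qquad\sum_j\binom jk|a_j|=\mathcal O(N^{k/2})\quad(k\ge0).
\end{equation}

We claim that, if $V$ has frequency $\nu_\gamma$ with $|\gamma|\le K$, then
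\begin{equation}\label{gain}
\|A(L)V_t-G_\gamma V_t\|_s=o(|G_\gamma|).
\end{equation}
Let $z_0=e^{-\ii\nu_\gamma}$, so that $\|(L-z_0)^lV_t\|_s=\mathcal O(N^{-l})$. On the disc $|z-z_0|\le N^{-3/4}$ we have $F_\gamma=w_\gamma(1+o(1))$, because $\iota|w_\gamma|\ge cN^{-5/8}$. The other factors are $1+o(1)$ on this disc, because the frequencies are distinct modulo $2\pi$. Thus $A=G_\gamma(1+o(1))$ there, uniformly. By Cauchy's estimates, the Taylor coefficients of $A$ at $z_0$ satisfy
\[ A_0=G_\gamma(1+o(1)),\qquad|A_l|\le2|G_\gamma|N^{3l/4}.\]

Take $k=2K+1$ and write
\[ A(z)=\sum_{l<k}A_l(z-z_0)^l+(z-z_0)^kA^*(z).\]
For the monomial $z^j$, the corresponding quotient is $\sum_{i=0}^{j-k}\binom{j-1-i}{k-1}z_0^{j-k-i}z^i$, which has $\ell^1$ norm $\binom jk$. So $\|A^*\|_{\ell^1}=\mathcal O(N^{k/2})$ by (\ref{Anorm}). Now substitute $L$ for $z$ and apply both sides to $V_t$. The terms with $1\le l<k$ are $\mathcal O(|G_\gamma|N^{-l/4})$ in $L^s$. The last term is $\mathcal O(N^{-k/2})=o(N^{-K})$, and $N^{-K}=\mathcal O(|G_\gamma|)$. This proves (\ref{gain}).

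\medskip

4. \emph{The filtered volatility.} Expand $\sqrt{h_t}$ by (\ref{sqrt}) and (\ref{hW}), and apply $\delta N^KA(L)$. Since $\|A\|_{\ell^1}=\mathcal O(1)$, the remainder contributes $\mathcal O(1/N)$ in $L^s$.

Consider a monomial of degree $k\le K$ in the $W_{l,t}$ and their conjugates. For $1\le l\le m$, let $\gamma_l$ be the exponent of $W_{l,t}$ minus that of $\overline{W_{l,t}}$. The monomial has frequency $\nu_\gamma$, and $|\gamma|\le k$. By (\ref{gain}), its contribution is $\mathcal O(N^{K-k}|G_\gamma|)=\mathcal O(N^{|\gamma|-k})$. This tends to zero unless $k=|\gamma|$. In that case the monomial is $\mathbf W_t^\gamma$, and its coefficient in the expansion is $\beta_\gamma N^{-|\gamma|}$.

For fixed $t$, step 2 gives $\mathbf W_t^\gamma=e^{\ii\nu_\gamma t}\mathbf W_0^\gamma+\mathcal O(1/N)$. We conclude that, in $L^s$,
\begin{equation}\label{signal2}
\delta N^KA(L)\sqrt{h_t}=R_t+o(1),\qquad R_t=\sum_{|\gamma|\le K}c_\gamma e^{\ii\nu_\gamma t}\,\mathbf W_0^\gamma .
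\end{equation}
With $\F_t=\sigma(\zeta_j:j\le t)$, the $R_t$ are $\F_0$-measurable and bounded in $L^s$. By step 1, $(R_1,\ldots,R_n)$ converges in law to $(Y_1,\ldots,Y_n)$.

\medskip

5. \emph{Conclusion.} By Lemma \ref{lemAR}, choose a stable $\Phi$ with $\Phi(0)=1/a_0$ and $\|A-1/\Phi\|_{\ell^1}\le N^{-K-1}$. Note that $a_0\to1$, by (\ref{Anorm}). Define
\[ X_t=\delta\,\Phi(L)^{-1}\big(\sqrt{h_t}\,(N^K+\zeta_t)\big).\]
This process satisfies (\ref{model}) with $\phi=a_0\Phi$, $\psi=1$, $\lambda=N^K$, $\xi_t=\zeta_t$ and $\sigma_t=\delta a_0\sqrt{h_t}$. So $X\in\G_3$ for large $N$, and $\vartheta_s(X)=\|\zeta_0\|_s^2B\to0$.

Replacing $1/\Phi$ by $A$ changes $X_t$ by $\mathcal O(1/N)$ in $L^s$. By (\ref{burk}) and (\ref{Anorm}), $A(L)(\sqrt{h_t}\,\zeta_t)-\zeta_t\to0$ in $L^s$. With (\ref{signal2}), this gives
\[ X_t=R_t+\delta\zeta_t+o(1)\quad\text{in }L^s.\]
Given $\F_{t-1}$, the variable $X_t$ is Gaussian. Its conditional variance $\delta^2a_0^2h_t$ tends to $\delta^2$ in probability, and for $1\le t\le n$ its conditional mean is $R_t+o(1)$ in $L^s$. The two parts of Lemma \ref{lemTV} now give (\ref{goal}).
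\fin

\paragraph{Proof of Corollary \ref{cor1}}~

\medskip

For any measurable $\Psi:\R^n\to[0,1]$, the map $P\mapsto\E_P\Psi$ is continuous on $\Sac$. By Theorems \ref{th1} and \ref{th2}, $\G$ is dense in $\Sac$, so the suprema of this map over $\G$ and over $\Sac$ coincide. This proves the first part. For the second, take $\Psi=\mathbf 1_{\{T\le n\}}$ and let $n\to\infty$.
\fin

\paragraph{Proof of Corollary \ref{cor2}}~

\medskip

By Baire's theorem, it is enough to find a dense $G_\delta$ set for each of the three properties.

The sets $\bigcup_{n\ge k}\{P\in\Sac:\E_P\Psi_n<\alpha+1/k\}$, $k\ge1$, are open and contain the dense set $\G$. On their intersection, $\liminf_n\E_P\Psi_n\le\alpha$.

A stationary law $P$ is ergodic if and only if
\[ \inf_n\E_P\Big|\frac1n\sum_{t=1}^n\mathbf 1_{\{(X_{t+1},\ldots,X_{t+j})\in E\}}-P\big((X_1,\ldots,X_j)\in E\big)\Big|=0 \]
for every $j$ and every rectangle $E\subset\R^j$ with rational vertices. Each expectation is continuous in $P$. The ergodic laws therefore form a $G_\delta$ set, which contains $\G$.

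Finally, let $O_k$ be the set of $P\in\Sac$ for which there are $n$ and a measurable $g$ with
\[ P\big(|X_{n+1}-g(X_1,\ldots,X_n)|>1/k\big)<1/k .\]
This set is open. To see that it is dense, let $Y\in\Sac$ and let $Y'$ be its periodization of period $\ell$, as in (\ref{period}); this construction does not require boundedness. For small $\delta>0$, the process $Y'+\delta\zeta$ belongs to $O_k$, as one sees by predicting each value by the one observed $\ell$ steps earlier. Moreover,
\[ d_n(Y'+\delta\zeta,Y)\le n/\ell+d_n(Y+\delta\zeta,Y),\]
which is small for large $\ell$ and small $\delta$. On $\bigcap_kO_k$, the variable $X_0$ is a limit in probability of functions of its past, so the process is deterministic.

The last assertion of the corollary follows by taking $\alpha=0$.
\fin

\end{document}
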